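# A PREDICTIVE CHARACTERIZATION OF RECTIFIABLE PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(Z_n)$ be an exchangeable sequence in a standard Borel space, with prior $\Pi$. Call $\Pi$ *rectifiable* if it is a countable mixture of absolutely continuous priors on finite-dimensional models that are bi-Lipschitz for the Hellinger distance. We prove that $\Pi$ is rectifiable if and only if three conditions hold when sampling from $\Pi$-almost any $\theta$:

(a) the Bayes factor against $\theta$ has exact order $n^{-d/2}$ in probability, for some real $d\ge0$;

(b) the ratio of predictive to true density at the next observation tends to 1 a.s.;

(c) for some $\delta>0$ and $\gamma<1/2$, with probability tending to 1, the predictive law of the next $\delta n$ observations is within total variation distance $\gamma$ of an i.i.d. law.

These conditions mention no parameter space or smoothness. They force $d$ to be an integer and the Bernstein–von Mises theorem to hold at almost every $\theta$. None can be dropped, and the constant $1/2$ cannot be increased. For indicators, they characterize the priors with no singular continuous part.

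*2020 Mathematics Subject Classification.* 60G09, 62F15, 62B15, 28A75.

*Key words and phrases.* Bernstein–von Mises theorem – Exchangeability – Hellinger distance – Predictive distribution – Rectifiability – Stable convergence.

## 1. Introduction and motivations

Classical Bayesian asymptotics starts from a smooth finite-dimensional model and a prior density, and deduces how predictions behave. This paper goes in the opposite direction.

Let $(Z_n)$ be an exchangeable sequence in a standard Borel space $S$, and $\mathcal P$ the set of probability measures on $S$. By de Finetti's theorem, the $Z_n$ are conditionally i.i.d. with a random law $\mu\in\mathcal P$. The distribution $\Pi$ of $\mu$ is the *prior*. Write $P_\theta=\theta^\infty$, $\mathcal G_n=\sigma(Z_1,\dots,Z_n)$, and let
$$\mu_n=\frac1n\sum_{i=1}^n\delta_{Z_i},\qquad \alpha_n=P(Z_{n+1}\in\cdot\mid\mathcal G_n)$$
be the empirical and predictive distributions.

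For $S=\{0,1\}$, Berti, Crimaldi, Pratelli and Rigo [4], [5] proved that $\sqrt n(\mu_n-\alpha_n)$ converges stably to a possibly degenerate Gaussian law when the prior has no singular continuous part. This hypothesis unites atoms and densities, that is, regular models of dimension 0 and 1. For general $S$, they assume absolute continuity with respect to a reference law, such as that of a Dirichlet sequence. Two questions arise. What does "no singular continuous part" mean for general $S$? And can this property be recognized from the behaviour of the predictions?

For the first question, give $\mathcal P$ the Hellinger distance. A *chart of dimension* $d\in\{0,1,2,\dots\}$ is a set $\Theta=\varphi(A)$, where $A\subset\mathbb R^d$ is compact, $\varphi:A\to\mathcal P$ is bi-Lipschitz, and $\Pi|_\Theta$ is the image under $\varphi$ of a measure $w(u)\,du$. A chart of dimension 0 is a point. The prior is *rectifiable* if it is carried by countably many charts. For example, this holds for any countable mixture of prior densities on models that are continuously differentiable in quadratic mean with nonsingular information. Indeed, one may remove from each model those of lower dimension.

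For the second question, define
$$Y_n=\frac{d\alpha_{n-1}}{d\mu}(Z_n),\qquad L_n=Y_1\cdots Y_n,$$
where the derivative is that of the absolutely continuous part. Thus $L_n$ is the marginal likelihood divided by the true likelihood. With $\|\cdot\|$ the supremum over measurable sets, let
$$D_n(\delta)=\inf_{q\in\mathcal P}\big\|P\big((Z_{n+1},\dots,Z_{n+k})\in\cdot\mid\mathcal G_n\big)-q^k\big\|,\qquad k=\lceil\delta n\rceil .$$
Consider the following conditions on $\theta\in\mathcal P$. The constants may depend on $\theta$.

**(a)** For some real $d=d(\theta)\ge0$, the sequence $\log L_n+\frac d2\log n$ is bounded in $P_\theta$-probability.

**(b)** $Y_n\to1$, $P_\theta$-a.s.

**(c)** $P_\theta(D_n(\delta)\le\gamma)\to1$ for some $\delta>0$ and $\gamma<1/2$.

Condition (a) is the order of magnitude in Schwarz's formula [20], with $d$ not assumed to be an integer. Condition (b) says that single observations eventually cease to be influential. Condition (c) concerns the $k$-step predictions of [4, Subsection 4.1], with $k$ now proportional to $n$.

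The main result (Theorem 3) is that
$$\Pi\text{ is rectifiable}\iff\text{(a), (b), (c) hold for }\Pi\text{-almost all }\theta .$$
So these three conditions produce a finite-dimensional parameter, a score, a Fisher information and a prior density. Asymptotic normality of the posterior then follows at almost every $\theta$ (Theorem 1). So does a Gaussian stable limit for $\sqrt n(\mu_n(f)-\alpha_n(f))$, for bounded $f$ and arbitrary $S$ (Corollary 7).

The proof rests on the following mechanism. Condition (a) says that small Hellinger balls of radius $r$ have prior mass of order $r^d$, a property shared by many fractal priors. Condition (b) makes the local limit experiments Gaussian shifts. In a Gaussian shift, the data can fall anywhere relative to the parameter set. If that set is not convex, some data split the posterior into distant parts, and (c) forbids this. Hence all blow-ups of the prior have convex support, and this leads to rectifiability.

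We close with four remarks on earlier work and scope.

(i) The likelihood and posterior expansions in Theorem 1 are classical in substance; see [9], [14], [20], [21]. The main novelty is the converse. The closest converse we know is due to Ghosal, Ghosh and Samanta [12]. They characterize convergence of centered posteriors when a Euclidean parameter and a prior density are given in advance.

(ii) Fortini, Ladelli and Regazzini [10] derive parametric models from predictive distributions by assuming predictive sufficient statistics; see also the survey [11]. No such statistics are assumed here.

(iii) The last step of the proof uses Bate's extension [3] to metric spaces of the Marstrand–Mattila rectifiability criterion. Our use of blow-ups follows Preiss [18]; see also [15]. The link between unique nearest points and convexity is classical [1]. What has to be shown is that predictive conditions supply the hypotheses of these geometric results.

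(iv) The conclusions hold for prior-almost every $\theta$. We do not determine the limits of $\sqrt n(\mu_n-\alpha_n)$ for non-rectifiable priors. For the behaviour of the Bayes risk under singular priors in Gaussian noise, see [22].

## 2. Hellinger distance and rectifiability

We work on $S^\infty$, so that $P=\int P_\theta\,\Pi(d\theta)$. The variables $D_n(\delta)$ are universally measurable, and probabilities are completed when necessary.

Let $\lambda=\alpha_0$ be the law of $Z_1$. If (a) holds at $\theta$, then $Y_1>0$ $P_\theta$-a.s., so $\theta\ll\lambda$. If $\Pi$ is rectifiable, then almost every $\theta$ lies in the Hellinger support of $\Pi$, and again $\theta\ll\lambda$. Hence nothing is lost in the main result by assuming, **as we do from now on, that $\mu\ll\lambda$ a.s.**

Choose jointly measurable densities $p_\theta=d\theta/d\lambda$ and set
$$h(\theta,\eta)=2\,\|\sqrt{p_\theta}-\sqrt{p_\eta}\|_{L^2(\lambda)} .$$
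The measures dominated by $\lambda$ form a complete separable space under $h$. Closed balls, in any metric space, are written $B(x,r)$. The function $h^2$ is convex in each argument, and $\int\sqrt{p_\theta p_\eta}\,d\lambda=1-h^2/8$. Consequently,
$$\Big\|\sqrt{p_\theta^{\otimes n}}-\sqrt{p_\eta^{\otimes n}}\Big\|_2^2\le\frac{n\,h(\theta,\eta)^2}4,\qquad \|\theta^n-\eta^n\|\le\frac{\sqrt n\,h(\theta,\eta)}2. \tag{1}$$

Let $\Pi_n$ be the posterior and $a_n=\int p_\eta\,\Pi_n(d\eta)$ the density of $\alpha_n$. Under $P_\theta$, put $\Lambda_n(\eta)=\prod_{i\le n}p_\eta(Z_i)/p_\theta(Z_i)$. After discarding a $\Pi$-null set of $\theta$, we have $P_\theta$-a.s.
$$Y_n=\frac{a_{n-1}(Z_n)}{p_\theta(Z_n)},\qquad L_n=\int\Lambda_n\,d\Pi>0,\qquad \Pi_n(d\eta)=\frac{\Lambda_n(\eta)}{L_n}\,\Pi(d\eta).$$
For every Borel set $\Theta$, martingale convergence gives
$$\Pi_n(\Theta)\to1\quad P_\theta\text{-a.s., for almost all }\theta\in\Theta. \tag{2}$$

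A metric space is *$N$-doubling* if every ball is covered by $N$ balls of half the radius. Besides textbook tools, we use three known results.

**Fact A** (Le Cam [14, Chapter 16], Birgé [7]). *If $\Theta\subset\mathcal P$ is compact and $N$-doubling, there are $\Theta$-valued estimators $T_n=T_n(Z_1,\dots,Z_n)$ such that*
$$P_\theta\big(h(T_n,\theta)>r\big)\le Ce^{-cnr^2}\qquad\text{for all }\theta\in\Theta,\ n\ge1,\ r>0,$$
*where $C,c>0$ depend only on $N$.*

**Fact B** (Le Cam's expansion; see [17] and the proof of [21, Theorem 7.2]). *Suppose $nh(\theta,\eta_n)^2$ is bounded and, for every $\varepsilon>0$,*
$$n\int(\sqrt{p_{\eta_n}}-\sqrt{p_\theta})^2\,1\big\{|\sqrt{p_{\eta_n}}-\sqrt{p_\theta}|>\varepsilon\sqrt{p_\theta}\big\}\,d\lambda\to0. \tag{3}$$
*Then, with $g_n=2\sqrt n\,(\sqrt{p_{\eta_n}/p_\theta}-1)$,*
$$\log\Lambda_n(\eta_n)=\frac1{\sqrt n}\sum_{i=1}^n\big(g_n(Z_i)-\theta(g_n)\big)-\frac n2h(\theta,\eta_n)^2+o_{P_\theta}(1).$$

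**Fact C** (Bate [3, Theorem 1.1], combined with Kirchheim [13]). *Let $d\ge1$ be an integer and $\Theta$ a compact metric space with finite Hausdorff measure $\mathcal H^d$. Suppose that, at $\mathcal H^d$-almost every $x$, one has $\liminf_{r\to0}r^{-d}\mathcal H^d(B(x,r))>0$, and the balls $B(x,r)$ rescaled by $1/r$ converge to the unit ball of $\mathbb R^d$ in the Gromov–Hausdorff sense. Then, up to an $\mathcal H^d$-null set, $\Theta$ is a countable union of bi-Lipschitz images of compact subsets of $\mathbb R^d$.*

We also use the Lebesgue density theorem. It holds for $\Pi$ whenever $\limsup_{r\to0}\Pi(B(\theta,2r))/\Pi(B(\theta,r))<\infty$ almost everywhere; see [3, Theorem 2.10].

## 3. Main results

Below, $C$ and $c$ are positive constants that may change from line to line.

The simplest chart is an atom $\theta$. There, (2) gives $L_n=\Pi\{\theta\}/\Pi_n\{\theta\}\to\Pi\{\theta\}$ and $D_n(\delta)\le1-\Pi_n\{\theta\}\to0$, $P_\theta$-a.s. So (a), (b), (c) hold with $d=0$. The next result treats the other charts.

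**Theorem 1.** *Let $\Theta=\varphi(A)$ be a chart of dimension $d\ge1$. For almost every $\theta=\varphi(u)\in\Theta$, the family $\varphi$ is differentiable in quadratic mean at $u$, with score $\ell$ and nonsingular information $I=\theta(\ell\ell^T)$. Put $\Delta_n=n^{-1/2}\sum_{i\le n}I^{-1}\ell(Z_i)$. Then:*

*(i) the law of $\sqrt n(\varphi^{-1}(\eta)-u)$ under $\Pi_n(d\eta\mid\Theta)$ is at total variation distance $o_{P_\theta}(1)$ from $\mathcal N(\Delta_n,I^{-1})$;*

*(ii) $\log L_n=-\frac d2\log n+c(\theta)+\frac12\Delta_n^TI\Delta_n+o_{P_\theta}(1)$ for a real constant $c(\theta)$;*

*(iii) conditions* (a), (b), (c) *hold at $\theta$.*

The proof needs a standard testing argument. Call a Borel set $\Theta$ *testable* if there are $C,c$ with the following property. For all $\theta\in\Theta$, $n\ge1$ and $r>0$, some $R\in\mathcal G_n$ satisfies
$$P_\theta(R)\le Ce^{-cnr^2},\qquad P_\eta(R^c)\le Ce^{-cnr^2}\quad\text{for all }\eta\in\Theta\setminus B(\theta,r).$$
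Compact doubling sets are testable: take $R=\{h(T_n,\theta)>r/2\}$ in Fact A.

**Lemma 2.** *Let $\Theta$ be testable, $\theta\in\Theta$, and $\Pi(\Theta\cap B(\theta,r))\le Cr^d$ for all $r>0$. Then, for every $\varepsilon>0$,*
$$\lim_{K\to\infty}\ \sup_nP_\theta\Big(n^{d/2}\int_{\Theta\setminus B(\theta,K/\sqrt n)}\Lambda_n\,d\Pi>\varepsilon\Big)=0 .$$

*Proof.* Let $R_j$ be the test at radius $2^jK/\sqrt n$, $j\ge0$. Then $P_\theta(\bigcup_jR_j)\le C\sum_je^{-c4^jK^2}$. Also $E_\theta(1_{R_j^c}\Lambda_n(\eta))\le P_\eta(R_j^c)$. Splitting the domain into shells, the expectation of the displayed variable on $\bigcap_jR_j^c$ is at most $C\sum_j(2^{j+1}K)^de^{-c4^jK^2}$. Both bounds vanish as $K\to\infty$. □

*Proof of Theorem 1.* By (2), and by exhausting $A$ with compact subsets, we may assume that the density $w$ is bounded. Set $w=0$ off $A$.

*Differentiability.* By Kirszbraun's theorem, a cutoff and an absolute value, the map $u\mapsto\sqrt{p_{\varphi(u)}}$ extends to a compactly supported Lipschitz map $s:\mathbb R^d\to L^2(\lambda)$ with nonnegative values. By Rademacher's theorem for Hilbert-valued maps, $s$ is differentiable almost everywhere. Let $u$ be a differentiability point that is also a density point of $A$ and a Lebesgue point of $w$, with $w(u)>0$.

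Since $s\ge0$, its derivative at $u$ vanishes on $\{p_\theta=0\}$. So it has the form $v\mapsto\frac12(v^T\ell)\sqrt{p_\theta}$ with $\ell\in L^2(\theta)^d$. As $u$ is a density point of $A$, the identity $\|s\|_2=1$ on $A$ gives $\theta(\ell)=0$, and the bi-Lipschitz bound makes $I$ nonsingular.

*Proof of (i), (ii),* (a) *and* (c). For $u+v/\sqrt n\in A$, write $\Lambda_n[v]=\Lambda_n(\varphi(u+v/\sqrt n))$. Let $\Lambda_n^*[v]=\exp(v^TI\Delta_n-\frac12v^TIv)$. If $v_n\to v$, differentiability gives (3), and Fact B gives $\Lambda_n[v_n]-\Lambda_n^*[v_n]\to0$ in probability. The variables $\Lambda_n[v_n]$ have mean at most 1 and a limit law of mean 1, so they are uniformly integrable. Hence, for fixed $K$ and $K'$,
$$E_\theta\big(|\Lambda_n[v]-\Lambda_n^*[v]|\,;\,|\Delta_n|\le K'\big)\to0\quad\text{uniformly in admissible }|v|\le K.$$
Since $\Delta_n$ is tight and $u$ is a Lebesgue point,
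$$\int_{|v|\le K}\big|\Lambda_n[v]\,w(u+v/\sqrt n)-w(u)\,\Lambda_n^*[v]\big|\,dv\to0\quad\text{in probability}.$$
By Lemma 2, the same holds for the integral over $\mathbb R^d$. The first term of the difference integrates to $n^{d/2}L_n\Pi_n(\Theta)$. This proves (i), (ii) and (a).

By (i), there is $b$ such that, with probability tending to 1, some set of diameter at most $b/\sqrt n$ has posterior mass at least $0.9$. Taking $q$ in this set, (1) gives $D_n(\delta)\le0.1+b\sqrt\delta/2+o(1)$. Thus (c) holds.

*Proof of* (b). Replacing $\Pi$ by $\Pi(\cdot\mid\Theta)$ multiplies $Y_n$ by $\Pi_n(\Theta)/\Pi_{n-1}(\Theta)$, which tends to 1. So assume $\Pi(\Theta)=1$. Fix $\kappa>1$. It suffices to prove that
$$\sum_nP\big(Y_{n+1}\notin[\kappa^{-3},\kappa^3]\big)<\infty. \tag{4}$$
Let $\mu'$ be a copy of $\mu$, conditionally independent of it given $\mathcal G_n$. By Jensen's inequality, the $n$th term is at most
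$$C\,E\int\big[(p_\mu-\kappa^2a_n)_++(a_n-\kappa^2p_\mu)_+\big]d\lambda\le2C\,E\int(p_\mu-\kappa^2p_{\mu'})_+\,d\lambda .$$
Let $U_n=\varphi^{-1}(T_n)+\zeta/\sqrt n$, where $T_n$ comes from Fact A and $\zeta$ is independent noise with density proportional to $e^{-|x|}$. The pairs $(\mu,U_n)$ and $(\mu',U_n)$ have the same law. Use the inequality
$$(p-\kappa^2p')_+\le(p-\kappa q)_++\kappa(q-\kappa p')_+$$
with $q=s(U_n)^2$. The $n$th term of (4) is then at most $C\,E\rho(\varphi^{-1}(\mu),U_n)$, where
$$\rho(u,v)=\int\big[(s(u)^2-\kappa s(v)^2)_++(s(v)^2-\kappa s(u)^2)_+\big]d\lambda .$$
By Fact A, the density of $U_n$ given $\mu=\varphi(u)$ is at most $Cn^{d/2}e^{-\sqrt n|v-u|}$. The sum of these bounds over $n$ is at most $C|u-v|^{-d-2}$. So it remains to show that $\iint\rho(u,v)|u-v|^{-d-2}\,du\,dv<\infty$.

Now $s\in H^1(\mathbb R^d;L^2(\lambda))=L^2(\lambda;H^1(\mathbb R^d))$. It is therefore enough to prove that, for nonnegative $g\in H^1(\mathbb R^d)$,
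$$\iint\frac{g(v)^2\,1\{g(u)<\kappa^{-1/2}g(v)\}}{|u-v|^{d+2}}\,du\,dv\le C\int|\nabla g|^2. \tag{5}$$
We use a maximal function argument as in Nguyen [16]. Write $u=v+re$ with $|e|=1$, and let $M_e(v)=\sup_{r>0}r^{-1}\int_0^r|\nabla g|(v+te)\,dt$. Where the indicator equals 1, we have $(1-\kappa^{-1/2})g(v)\le rM_e(v)$. The integral of $g(v)^2r^{-3}$ over such $r$ is at most $CM_e(v)^2$. The maximal theorem on lines gives $\int M_e^2\le C\int|\nabla g|^2$. Integrating over $e$ yields (5). □

We now come to the converse.

**Theorem 3.** *Suppose* (a) *and* (b) *hold for $\Pi$-almost all $\theta$. Then countably many charts cover $\Pi$-almost all of the set where* (c) *holds.*

*Consequently, a prior is rectifiable if and only if* (a), (b), (c) *hold almost everywhere. In that case, on each chart, $d(\theta)$ equals the dimension of the chart almost everywhere.*

Three lemmas are needed, one for each condition.

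**Lemma 4.** *Condition* (a) *holds almost everywhere if and only if, for almost every $\theta$ and some $d\ge0$,*
$$0<\liminf_{r\to0}r^{-d}\,\Pi(B(\theta,r))\le\limsup_{r\to0}r^{-d}\,\Pi(B(\theta,r))<\infty. \tag{6}$$
*The two exponents agree almost everywhere.*

*Proof.* By (1), $P_\theta(\Lambda_n(\eta)<1/4)\le4E_\theta(1-\sqrt{\Lambda_n(\eta)})^2\le nh(\theta,\eta)^2$. Apply Markov's inequality to the proportion of $\eta\in U$ for which $\Lambda_n(\eta)<1/4$. This gives
$$P_\theta\Big(\int_U\Lambda_n\,d\Pi<\frac{\Pi(U)}8\Big)\le2nr^2\qquad\text{for Borel }U\subset B(\theta,r). \tag{7}$$

Assume (a). The function $d$ is measurable, being the limit in probability of $-2\log L_n/\log n$. Almost every $\theta$ belongs, for some integer $M$, to the set $\Theta$ defined by
$$d(\theta)\le M,\qquad P_\theta\Big(\big|\log L_n+\tfrac{d(\theta)}2\log n\big|>M\Big)\le\frac1{100}\quad\text{for all }n\ge M. \tag{8}$$
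Taking $U=B(\theta,r)$ and $n=\lfloor1/(4r^2)\rfloor$ in (7) gives the upper bound in (6).

Next we show that $\Theta$ is testable, using averaged predictive distributions as in Barron [2]. For $\theta\in\Theta$, the product
$$\prod_{k=n}^{2n-1}\frac{\sqrt{Y_{k+1}}}{1-h(\alpha_k,\theta)^2/8}$$
has $P_\theta$-mean 1. For $n\ge M$, with probability at least $0.97$, it is at most 100 while $L_{2n}/L_n\ge e^{-2M}2^{-M/2}$. On this event $\sum_{k=n}^{2n-1}h(\alpha_k,\theta)^2\le M_1^2$, where $M_1$ depends only on $M$. By convexity, the estimator $\bar\alpha_n=n^{-1}\sum_{k=n}^{2n-1}\alpha_k$ satisfies
$$P_\theta\big(h(\bar\alpha_n,\theta)>M_1/\sqrt n\big)\le1/4\qquad\text{for all }\theta\in\Theta,\ n\ge M .$$
Since $h\le3$, only $r\le3$ matters. Put $m=\lceil\max(M,9M_1^2/r^2)\rceil\le C/r^2$. Split the sample into blocks of length $2m$ and compute $\bar\alpha_m$ on each. Reject $\theta$ if at least half of the estimates lie outside $B(\theta,r/2)$. Hoeffding's inequality gives the required error bounds.

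Let $\theta\in\Theta$ satisfy (2). By (8) and Lemma 2, for a suitable $K$ and all large $n$,
$$\int_{B(\theta,K/\sqrt n)}\Lambda_n\,d\Pi\ge\tfrac14e^{-M}n^{-d/2}$$
with probability at least $1/2$. The mean of the left side is at most $\Pi(B(\theta,K/\sqrt n))$. This gives the lower bound in (6).

Conversely, assume (6). Then $\Pi$ is carried by countably many compact sets $\Theta$ on each of which, for some $M$,
$$d(\theta)\le M,\qquad M^{-1}r^{d(\theta)}\le\Pi(B(\theta,r))\le Mr^{d(\theta)}\quad\text{for }0<r\le1. \tag{9}$$
On such a set, $\Pi(B(\theta,2r))\le M^22^M\,\Pi(B(\theta,r))$ for all $r>0$. A packing argument shows that $\Theta$ is doubling, hence testable. Lemma 2, (2) and $E_\theta\Lambda_n\le1$ show that $n^{d/2}L_n$ is bounded in probability. Inequality (7), with $r=\varepsilon/\sqrt n$, shows that its reciprocal is too. □

**Lemma 5.** *Let $\Theta$ be a set on which* (8) *and* (9) *hold, and suppose*
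$$\sup_{\theta\in\Theta}E_\theta\Big(\sup_{k\ge n}\|\Pi_{k+1}-\Pi_k\|\Big)\to0. \tag{10}$$
*Then* (3) *holds whenever $\theta,\eta_n\in\Theta$ and $nh(\theta,\eta_n)^2$ is bounded.*

*Proof.* Fix $\varepsilon\in(0,1/4)$. For distinct $\theta,\eta\in\Theta$, put
$$r=h(\theta,\eta),\qquad N=\{\sqrt{p_\eta}<(1-4\varepsilon)\sqrt{p_\theta}\}.$$
We show that $\theta(N)=o(r^2)$ as $r\to0$, uniformly in $\theta$ and $\eta$. Since $(\sqrt{p_\eta}-\sqrt{p_\theta})^2\le p_\theta$ on $N$, this estimate and the one with $\theta,\eta$ interchanged imply (3).

Fix $\omega\in(0,1/2)$ and set $U=B(\theta,\omega r)$, $U'=B(\eta,\omega r)$, $n=\lfloor1/(200r^2)\rfloor$. Both balls lie in $B(\theta,2r)$. By (9) and the inclusion $B(\theta,r)\subset B(\eta,2r)$, both have prior mass at least $c\,r^{d(\theta)}$. By (7) and (8), there is $\kappa=\kappa(\omega,M)>0$ such that, for small $r$, the events
$$A_k=\{\Pi_k(U)\ge\kappa,\ \Pi_k(U')\ge\kappa\},\qquad n\le k<2n,$$
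have $P_\theta$-probability at least $1/2$.

On $A_k$, let $q=\int p_x\,\Pi_k(dx\mid U)$ and $q'=\int p_x\,\Pi_k(dx\mid U')$. Hellinger balls are convex, so both $\|\sqrt q-\sqrt{p_\theta}\|_2$ and $\|\sqrt{q'}-\sqrt{p_\eta}\|_2$ are at most $\omega r/2$. By Chebyshev's inequality, the set
$$N_k=N\cap\{\sqrt q\ge(1-\varepsilon)\sqrt{p_\theta}\}\cap\{\sqrt{q'}\le\sqrt{p_\eta}+\varepsilon\sqrt{p_\theta}\}$$
has $\theta$-measure at least $m:=\big(\theta(N)-\omega^2r^2/(2\varepsilon^2)\big)_+$. On $N_k$,
$$\frac{q'}q\le\Big(\frac{1-3\varepsilon}{1-\varepsilon}\Big)^2\le1-\varepsilon.$$

Observing $Z_{k+1}$ multiplies the posterior odds of $U'$ against $U$ by $(q'/q)(Z_{k+1})$. So, on $A_k\cap\{Z_{k+1}\in N_k\}$, we have $\|\Pi_{k+1}-\Pi_k\|>\varepsilon\kappa/3$. Let $\tau$ be the first $k\ge n$ at which this last inequality holds. As $\{\tau\ge k\}\in\mathcal G_k$,
$$P_\theta(\tau<\infty)\ge\sum_{k=n}^{2n-1}m\,P_\theta(A_k\cap\{\tau\ge k\})\ge nm\Big(\frac12-P_\theta(\tau<\infty)\Big).$$
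By (10), $P_\theta(\tau<\infty)\to0$ uniformly as $r\to0$. Hence $m=o(r^2)$. Since $\omega$ is arbitrary, $\theta(N)=o(r^2)$. □

The third lemma concerns the limit experiment. Let $\mathbb H$ be a Hilbert space with orthonormal basis $e_1,e_2,\dots$. Let $F\subset\mathbb H$ be closed, with $0\in F$, and let $\nu$ be a measure on $F$ such that, for some real $d>0$,
$$C^{-1}r^d\le\nu(B(u,r))\le Cr^d\qquad\text{for all }u\in F,\ r>0. \tag{11}$$
Then $F$ is doubling, so its bounded closed subsets are compact.

Let $\xi$ be the centered Gaussian process with $E\,\xi(u)\xi(v)=\langle u,v\rangle$. By Dudley's entropy bound, $\xi$ has a version that is continuous on $F$, with $E\sup_{F\cap B(0,R)}|\xi|\le CR$. By Borel–Cantelli,
$$\sup_{u\in F}\,(1+|u|)^{-3/2}|\xi(u)|<\infty\quad\text{a.s.} \tag{12}$$
So, for $t>0$ and $y\in\mathbb H$, we can define random probability measures
$$Q_{t,y}(du)\propto\exp\Big(\sqrt t\,\xi(u)+t\langle y,u\rangle-\frac t2|u|^2\Big)\,\nu(du).$$

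**Lemma 6.** *Let $\beta\in(1/2,1)$ and $b>0$. Suppose that, for every integer $t\ge1$ and every $z\in\mathbb H$, the image of $Q_{t,0}$ under $\langle z,\cdot\rangle$ a.s. gives mass at least $\beta$ to some closed interval of length $b|z|/\sqrt t$. Then $F$ is convex and its linear span has dimension $d$.*

*Proof.* We begin with a fact on the line. Let $\rho$ be a probability measure with all exponential moments, and let $\rho_s(dx)\propto e^{sx}\rho(dx)$. *If every $\rho_s$ gives mass at least $\beta$ to a closed interval $J_s$ of length $l$, then $\operatorname{Var}\rho\le C(\beta)\,l^2$.*

Indeed, after an affine change of variable, $l=1$ and $J=[0,1]$ has maximal $\rho$-mass among unit intervals. If $\rho_s(J)>1-\beta$, then $J_s$ meets $J$, whence
$$\beta\le\rho_s(J_s)\le e^{2|s|}\rho_s(J).$$
Choose $s_0>0$ with $\beta e^{-2s_0}>1-\beta$. On $[-s_0,s_0]$, the continuous function $s\mapsto\rho_s(J)$ avoids the interval $(1-\beta,\beta e^{-2s_0})$, and it is at least $\beta$ at 0. So it stays above $1-\beta$. Thus $\int e^{\pm s_0x}\rho(dx)\le e^{s_0}/(1-\beta)$, and the fact follows.

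By the Cameron–Martin theorem, the hypothesis of the lemma holds for $Q_{t,y}$ as well, for each fixed $y$. Let $\mathbb H_0$ be the set of finite rational combinations of the $e_i$. Fix a realization of $\xi$ that satisfies (12) and has this property for all integers $t\ge1$ and all $y,z\in\mathbb H_0$.

The images of $Q_{t,y+sz}$ under $\langle z,\cdot\rangle$, for $s\in\mathbb R$, are the exponential tilts of one measure. The property of giving mass at least $\beta$ to a closed interval of given length is preserved by weak limits. It therefore extends from rational $s$ to all $s$. Hence the variance of $\langle z,\cdot\rangle$ under $Q_{t,y+sz}$ is at most $C|z|^2/t$.

Define
$$\psi_t(y)=\frac1t\log\int\exp\Big(\sqrt t\,\xi(u)+t\langle y,u\rangle-\frac t2|u|^2\Big)\,\nu(du).$$
The second derivative of $s\mapsto\psi_t(y+sz)$ is $t$ times that variance, so it lies in $[0,C|z|^2]$. By (11), (12) and Laplace's method, as $t\to\infty$,
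$$\psi_t(y)\to\psi(y):=\max_{u\in F}\Big(\langle y,u\rangle-\frac{|u|^2}2\Big)=\frac{|y|^2-\operatorname{dist}(y,F)^2}2 .$$
Therefore
$$0\le\psi(y+z)+\psi(y-z)-2\psi(y)\le C|z|^2,$$
first on $\mathbb H_0$ and then on $\mathbb H$ by continuity. So the convex function $\psi$ has a Lipschitz gradient. Every point of $F$ nearest to $y$ is a subgradient of $\psi$ at $y$. Thus the nearest point $p(y)=\nabla\psi(y)$ is unique and Lipschitz in $y$.

Convexity now follows by a classical argument. Off $F$, the function $\operatorname{dist}(\cdot,F)$ has the locally Lipschitz unit gradient $e(y)=(y-p(y))/|y-p(y)|$. Its gradient flow $y(s)$, started at $y\notin F$, exists for all $s\ge0$ and satisfies $\operatorname{dist}(y(s),F)=|y-p(y)|+s$. Hence
$$|y-p(y)|+s\le|y(s)-p(y)|\le|y(s)-y|+|y-p(y)|\le s+|y-p(y)|.$$
Equality forces $y(s)=y+se(y)$. So $F$ misses the open balls with center $y(s)$ and radius $|y-p(y)|+s$. Their union is an open half-space containing $y$. Thus $F$ is an intersection of closed half-spaces.

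Finally, by (11), the maximal number of $r$-separated points in $F\cap B(0,1)$ has order $r^{-d}$ as $r\to0$. For a convex set, this means that its span has dimension $d$. □

*Proof of Theorem 3.* Given Theorem 1, only the first assertion needs proof.

**Step 1: uniform pieces.** By Bayes' formula,
$$\|\Pi_n-\Pi_{n-1}\|=E\big((1-Y_n)_+\mid\mathcal G_n\big).$$
This tends to 0 a.s., by (b) and dominated convergence for conditional expectations [8, Theorem 2]. By Lemma 4, almost every point with $d(\theta)=0$ is an atom, hence a chart.

By Lemma 4, Egorov's theorem and inner regularity, it suffices to cover almost all of a compact set $\Theta$ on which $d>0$ and (c), (8), (9), (10) hold. Call $\theta\in\Theta$ *typical* if it is a $\Pi$-density point of $\Theta$ and satisfies (2). Almost every point of $\Theta$ is typical.

**Step 2: blow-ups.** Fix a typical $\theta$ and write $d=d(\theta)$. Let
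$$x_n(\eta)=2\sqrt n\,(\sqrt{p_\eta}-\sqrt{p_\theta})\in L^2(\lambda),$$
so that $|x_n(\eta)-x_n(\eta')|=\sqrt n\,h(\eta,\eta')$.

Since $\Theta$ is doubling, $x_n(\Theta)\cap B(0,j)$ has a $1/j$-net whose size, allowing repetitions, depends on $j$ only. List these nets consecutively as $x_{n,1},x_{n,2},\dots$. Gram–Schmidt gives a linear isometry $O_n$ from the closed span of $x_n(\Theta)$ into $\mathbb H$, with $O_nx_{n,i}\in\operatorname{span}(e_1,\dots,e_i)$. Let $F_n=O_nx_n(\Theta)$, and let $\nu_n$ be the image of $n^{d/2}\Pi|_\Theta$ under $O_nx_n$.

Any sequence $n\to\infty$ has a subsequence along which $O_nx_{n,i}$ converges for every $i$. Let $F$ be the closure of the set of limits. Every point of $F$ is a limit of points of $F_n$. Every bounded sequence $u_n\in F_n$ has a subsequence converging to a point of $F$. Passing to a further subsequence, $\nu_n$ converges to a measure $\nu$ on $F$, against bounded continuous functions with bounded support. We call $F$ a *blow-up* at $\theta$.

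We check (11), with a constant depending only on $M$. If $\eta\in\Theta$ and $h(\theta,\eta)\le r\le1/2$, then $B(\eta,r)\subset B(\theta,2r)$ and $B(\theta,r)\subset B(\eta,2r)$. So (9) gives
$$|d(\eta)-d(\theta)|\log(1/r)\le\log(M^22^M).$$
If $O_nx_n(\eta_n)\to u$, the choice $r=n^{-1/4}$ yields $|d(\eta_n)-d|\log n\le C$ for large $n$. Hence, for fixed $R>0$, the numbers $n^{d/2}\Pi(B(\eta_n,R/\sqrt n))$ eventually lie between $C^{-1}R^d$ and $CR^d$. Since $\theta$ is a density point, replacing $\Pi$ by $\Pi|_\Theta$ changes them by $o(1)$. This proves (11).

**Step 3: the limit of the posterior.** Fix an integer $t\ge1$ and regard $\Lambda_{tn}$ as a function on $F_n$. By Lemma 5, Fact B and Lindeberg's theorem, if $u_{n,j}\in F_n$ and $u_{n,j}\to u_j$ for $j=1,\dots,m$, then
$$\big(\Lambda_{tn}(u_{n,j})\big)_j\to\big(\Lambda(u_j)\big)_j\quad\text{in law},\qquad\Lambda(u):=e^{\sqrt t\,\xi(u)-t|u|^2/2}.$$
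By (1), $E_\theta|\Lambda_{tn}(u)-\Lambda_{tn}(v)|\le\sqrt t\,|u-v|$, and the same bound holds for $\Lambda$.

Let $g$ be bounded and continuous with bounded support. Using a finite partition of unity of mesh $\varepsilon$, we can replace $\int g\Lambda_{tn}\,d\nu_n$ by a linear combination of finitely many $\Lambda_{tn}(u_{n,j})$ with convergent coefficients. The $L^1$ error is $O(\varepsilon)$, and likewise in the limit. Hence
$$\int g\Lambda_{tn}\,d\nu_n\to\int g\Lambda\,d\nu\quad\text{in law},$$
jointly for finitely many $g$. Lemma 2 removes the restriction on the support. It follows that the image of $\Pi_{tn}(\cdot\mid\Theta)$ under $O_nx_n$ converges in law to $Q_{t,0}$, as a random probability measure.

**Step 4: blow-ups are convex.** Take $\delta,\gamma$ from (c), put $k=\lceil\delta n\rceil$, and fix a small $\varepsilon>0$. On $\{D_n(\delta)\le\gamma\}$, some $q\in\mathcal P$ satisfies
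$$\Big\|\int\eta^k\,\Pi_n(d\eta)-q^k\Big\|\le\gamma+\varepsilon.$$
The set $\Theta\cup\{q\}$ is doubling, with a constant independent of $q$. By Fact A, there is $b$, independent of $q$ and $n$, and a set $R\subset S^k$ such that $q^k(R)\le\varepsilon$ and $\eta^k(R)\ge1-\varepsilon$ for all $\eta\in\Theta\setminus B(q,b/\sqrt n)$. Therefore
$$(1-\varepsilon)\,\Pi_n\big(\Theta\setminus B(q,b/\sqrt n)\big)\le\gamma+2\varepsilon .$$

Recall that $\gamma<1/2$ and $\Pi_n(\Theta)\to1$. So there is $\beta\in(1/2,1)$ such that, with probability tending to 1, $\Pi_n(\cdot\mid\Theta)$ gives mass at least $\beta$ to a set of diameter at most $2b/\sqrt n$. By Step 3 and the portmanteau theorem, the hypothesis of Lemma 6 holds with $2b$ in place of $b$.

Thus $d(\theta)$ is an integer, and every blow-up at $\theta$ is convex of dimension $d(\theta)$. Passing to compact subsets, to which Steps 2–4 apply again, we may assume that $d$ is constant on $\Theta$.

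**Step 5: blow-ups have no boundary.** For a subset $G$ of a Hilbert space and $u\in G$, measure the failure of symmetry by
$$\sigma_G(u,r)=\frac1r\sup\big\{\operatorname{dist}(2u-v,G):v\in G\cap B(u,r)\big\}.$$
Identify $\eta\in\Theta$ with $2\sqrt{p_\eta}$. Suppose $F_n$ converges to a blow-up $F$, while $F_n\ni u_n\to u$ and $r_n\to r>0$. Since $F$ is convex, $F_n\cap B(u_n,r_n)\to F\cap B(u,r)$ in Hausdorff distance. Hence
$$\sigma_{F_n}(u_n,r_n)\to\sigma_F(u,r). \tag{13}$$

By (11), the convex set $F\cap B(0,R)$ has $d$-dimensional volume at least $cR^d$. So it contains a $d$-dimensional ball of radius $2\varepsilon R$, where $\varepsilon\in(0,1/2)$ depends only on $M$. Let $z$ be its center. If $\sigma_F(0,R)\le\varepsilon$, the reflected ball lies within $\varepsilon R$ of $F$. By convexity, $F$ then contains the $d$-dimensional ball of radius $\varepsilon R$ about $-z$. Taking midpoints,
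$$\sigma_F(0,R)\le\varepsilon\ \Longrightarrow\ B(0,\varepsilon R)\cap\operatorname{span}F\subset F\ \Longrightarrow\ \sigma_F(0,\varepsilon R)=0. \tag{14}$$
It follows that, for typical $\theta$ and all sufficiently small $r$,
$$\sigma_\Theta(\theta,r)\le\varepsilon\ \Longrightarrow\ \sigma_\Theta(\theta,\varepsilon r)\le\varepsilon. \tag{15}$$
Otherwise, a blow-up along $n=\lfloor r^{-2}\rfloor$, with $r\to0$ violating (15), would contradict (13) and (14).

We claim that almost every $\theta$ has arbitrarily small $r$ with $\sigma_\Theta(\theta,r)\le\varepsilon$. If not, for some $m$ the Borel set
$$G=\{\eta\in\Theta:\sigma_\Theta(\eta,2^{-j})>\varepsilon\text{ for all }j\ge m\}$$
has positive mass. Take a blow-up $F$, along a subsequence of $n=4^j$, at a typical density point of $G$. By (11) and the density property, each $u\in F$ is a limit of rescaled points of $G$. Then (13) gives $\sigma_F(u,2^{-i})\ge\varepsilon$ for all $i\ge0$. This is false at a relative interior point of $F$, and the claim follows.

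By the claim and (15), almost every $\theta$ admits $r_1>0$ with $\sigma_\Theta(\theta,\varepsilon^jr_1)\le\varepsilon$ for all $j\ge0$. Let $F$ be a blow-up at such a point. By (13), every interval $[R,R/\varepsilon]$ contains some $R'$ with $\sigma_F(0,R')\le\varepsilon$. Letting $R\to\infty$ in (14) shows that $F$ is a $d$-dimensional linear space.

**Step 6: conclusion.** By Step 5, for almost every $\theta\in\Theta$, the sets $\Theta\cap B(\theta,r)$ rescaled by $1/r$ converge to the unit ball of $\mathbb R^d$ in the Gromov–Hausdorff sense. By (9) and the $5r$-covering lemma,
$$C^{-1}\Pi|_\Theta\le\mathcal H^d|_\Theta\le C\,\Pi|_\Theta .$$
So $\mathcal H^d(\Theta)<\infty$, and $\mathcal H^d|_\Theta$ has positive lower density at every $\Pi$-density point of $\Theta$.

By Fact C, almost all of $\Theta$ is a countable union of bi-Lipschitz images of compact subsets of $\mathbb R^d$. On each of them $\Pi\le C\mathcal H^d$, and $\mathcal H^d$ is comparable to the image of Lebesgue measure. Hence each is a chart. □

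Condition (c) has a posterior counterpart: *for some $b$ and some $\beta>1/2$, with $P_\theta$-probability tending to 1, some Hellinger ball of radius $b/\sqrt n$ has posterior mass at least $\beta$.* This implies (c) by (1), and it holds almost everywhere on charts. So the characterization remains true with this condition in place of (c).

## 4. Miscellaneous results

We return to the questions of [4], and then show that the hypotheses of Theorem 3 are sharp.

**4.1. Empirical and predictive distributions.** Let $\Pi$ be rectifiable and $f$ a bounded measurable function on $S$. Let $f_\theta^\perp$ be $f-\theta(f)$ minus its projection in $L^2(\theta)$ on the span of the scores at $\theta$. At an atom, this span is $\{0\}$.

**Corollary 7.** *If* (a), (b), (c) *hold almost everywhere, then*
$$C_n(f)=\sqrt n\,\big(\mu_n(f)-\alpha_n(f)\big)\to\mathcal N\big(0,\mu((f_\mu^\perp)^2)\big)\quad\text{stably.}$$

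*Proof.* By Theorem 3, $\Pi$ is rectifiable. As in [4], write $C_n(f)=E(W_n\mid\mathcal G_n)$ with $W_n=\sqrt n(\mu_n(f)-\mu(f))$. Let $\rho_n$ be the conditional law of $W_n$ given $\mathcal G_n$, and put $R_n=n^{-1/2}\sum_{i\le n}f_\mu^\perp(Z_i)$.

Take $\theta=\varphi(u)$ as in Theorem 1 and set $m=\theta(f\ell)$. For $\eta=\varphi(u+v/\sqrt n)$, differentiability gives, under $P_\theta$ and uniformly for bounded $v$,
$$\sqrt n\big(\mu_n(f)-\eta(f)\big)=R_n+m^T(\Delta_n-v)+o(1).$$
By Theorem 1(i), the translate of $\rho_n$ by $-R_n$ converges weakly, in $P_\theta$-probability, to $\mathcal N(0,m^TI^{-1}m)$. At an atom it converges to $\delta_0$.

The second moment of this translate is at most $2E(W_n^2\mid\mathcal G_n)+2R_n^2$, which has bounded $P$-expectation. So its mean $C_n(f)-R_n$ tends to 0 in $P$-probability. Under each $P_\theta$, the sums $R_n$ converge stably to $\mathcal N(0,\theta((f_\theta^\perp)^2))$; see [19]. Integrating over $\theta$ completes the proof. □

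For $S=\{0,1\}$, $f(x)=x$ and $V=\mu\{1\}$, the variance is $V(1-V)$ at atoms and 0 on one-dimensional charts. This recovers the stable limit in [4, Theorem 2].

**4.2. Finite state space.** Here one of the three conditions is automatic.

**Corollary 8.** *If $S$ is finite, $\Pi$ is rectifiable if and only if* (a) *and* (c) *hold almost everywhere. For $S=\{0,1\}$, this happens if and only if the law of $V$ has no singular continuous part.*

*Proof.* Almost surely, $\alpha_n\{x\}\to\mu\{x\}$ for all $x$, and $\mu\{Z_n\}>0$ for all $n$. So (b) holds.

For indicators, $h$ is locally bi-Lipschitz equivalent to the Euclidean distance on $(0,1)$. Hence charts of dimension at least 2 are null, and those of dimension 1 carry only absolutely continuous mass. Conversely, the discrete and absolutely continuous parts are exhausted by charts of dimension 0 and 1. □

**4.3. Sharpness.** Three examples show that no condition can be dropped. The first also shows that $1/2$ cannot be increased.

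*Condition* (c). Let $S=\{0,1\}$, and let $V$ have the Cantor distribution $\pi$, rescaled to $[1/3,2/3]$. By Lemma 4, (a) holds with $d=\log2/\log3$, and (b) is automatic. We claim that
$$\lim_{\delta\to0}\ \limsup_nD_n(\delta)=\frac12\quad\text{a.s.} \tag{16}$$

By the Hewitt–Savage law, $\limsup_nD_n(\delta)$ is constant under $P_\theta$. If the constant were below $1/2$, then (c) would hold at $\theta$. All charts are null, so Theorem 3 gives the lower bound in (16).

For the upper bound, let $x=\mu_n\{1\}$, which eventually lies in $[0.3,0.7]$. The log-likelihood is maximal at $x$, and its second derivative lies in $[-16n,-n]$ on $[1/4,3/4]$. Also, every interval of length $r$ has prior mass at most $Cr^d$. There are two cases.

- Suppose $x$ is within $n^{-1/2}$ of the support. Then $[x-2n^{-1/2},x+2n^{-1/2}]$ has mass at least $cn^{-d/2}$. So the posterior has uniformly Gaussian tails about $x$ on the scale $n^{-1/2}$.
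- Otherwise, $x$ lies in a gap of length at least $2n^{-1/2}$. If $v_+$ is its right endpoint, then $\pi[v_+,v_++n^{-1/2}]\ge cn^{-d/2}$. At distance $t$ to the right of this interval, the likelihood is at most $e^{-nt^2/2}$ times its minimum on the interval. The same applies on the left. An unbounded gap has only one side to consider.

Thus, for every $\varepsilon>0$, two intervals of length $b(\varepsilon)/\sqrt n$ carry posterior mass at least $1-\varepsilon$. Taking $q$ in the heavier one, (1) gives
$$\limsup_nD_n(\delta)\le\frac{1+\varepsilon}2+C\,b(\varepsilon)\sqrt\delta .$$
This proves (16). So this non-rectifiable prior satisfies (a), (b), and the version of (c) with any $\gamma>1/2$.

*Condition* (a). Let $S=\{0,1\}$, and let $V$ have a singular doubling law on $[0,1]$; such laws exist by [6]. The interval of radius $2^jn^{-1/2}$ about $x$ has at most $C^j$ times the mass of the interval of radius $n^{-1/2}$. The Gaussian decay of the likelihood dominates this growth. So, for some $b=b(V)$, the posterior eventually gives mass at least $0.9$ to $[x-b/\sqrt n,x+b/\sqrt n]$. Hence (b) and (c) hold, although the prior is not rectifiable.

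*Condition* (b). Let $\mu$ be uniform on $(0,\tau)$, with $\tau$ uniform on $(1,2)$, and let $M_n=\max_{i\le n}Z_i$. Eventually,
$$L_n=\tau^n\int_{M_n}^2t^{-n}\,dt.$$
Since $n(\tau-M_n)$ is tight, (a) holds with $d=2$. Taking $q$ uniform on $(0,M_n)$ gives
$$D_n(\delta)\le E\big(1-(M_n/\tau)^{\lceil\delta n\rceil}\mid\mathcal G_n\big)\to\frac\delta{1+\delta},$$
so (c) holds as well.

Any two members of this family satisfy $\theta\{p_\eta=0\}+\eta\{p_\theta=0\}\ge h(\theta,\eta)^2/8$. At a point of differentiability of a chart, the left side is $o(h(\theta,\eta)^2)$ as $\eta\to\theta$ within the chart. So all charts of positive dimension are null. The prior has no atoms, and therefore it is not rectifiable.
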